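# Wrong Limiting Gradients under Discontinuous Inputs and the Critical Smoothing Scale for Adaptive Runge–Kutta Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers often fail when an ODE with a discontinuous input is fitted to data, and smoothing the input often helps. Yet for an analytic model with a piecewise constant input, the exact loss is analytic. We prove that both effects occur in the loss computed by an adaptive solver. We consider an explicit Runge–Kutta pair of order $k$, such as Dormand–Prince, with the elementary step controller. The solver is not told the jump times, and its leading error terms are assumed not to vanish along the solution.

As the tolerance $\varepsilon$ tends to zero, the computed loss converges, but its gradient converges to an explicit field that is in general not the true gradient. For a stable linear system with a quadratic loss, this field is the true gradient times a negative factor exponential in the number of jumps. Under explicit sign conditions, monotone gradient descent stalls within $O(\varepsilon)$ of its start, and a loss in $d$ parameters has at least $c\varepsilon^{-d}$ local minima. For $d\ge2$ this count is proved for a fixed rejection factor, nondegenerate jumps and most jump times.

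For models affine in the input, heat-kernel smoothing at a small scale $\tau$ restores the gradient uniformly if $\tau\ge\varepsilon^{2/k}\log^2(1/\varepsilon)$. It can make the gradient diverge if $\tau\le\varepsilon^{2/k}/\log^2(1/\varepsilon)$.

## 1 Introduction

An optimizer sees the output of a program rather than the objective written on paper. It can fail because of the difference, even when the two are uniformly close.

This matters for differential equations driven by light exposure, dosing or switching. Jo, Josić and Kim [1] and Gu, Hyun, Jo and Kim [2] report that standard optimizers return dispersed estimates for such models, or stay at their initial guesses. They attribute this to a non-smooth loss. Their methods, HADES-NN and DePCoN, smooth the input with a neural network and with heat kernels, respectively.

Their theory shows that minimizers converge as the smoothing vanishes. It does not explain why jumps obstruct optimization, or how much smoothing is enough. The first question is puzzling. With a piecewise constant input the solution is a composition of flows, so the loss is as smooth in the parameters as the vector field.

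In this paper we answer both questions for the loss computed by an adaptive Runge–Kutta solver. The solver samples the input at finitely many times. Under a very small parameter change its mesh moves, while each sample stays on the same side of each jump. The solver therefore behaves as if the jumps moved with the mesh. This creates a gradient error that survives as the tolerance tends to zero. The loss values remain accurate, so the wrong slopes must be offset by discontinuities, and these create local minima. Smoothing repairs the gradient once each jump is spread over many solver steps.

## 2 Related Works

The closest observations are those of Creswell et al. [3]. They found numerically that adaptive solvers with discontinuous forcing produce jagged likelihoods and false optima. They recommended tighter tolerances or smoothing, and noted that the right amount of smoothing is hard to determine. We show that tighter tolerances do not repair the gradient, and we determine the necessary smoothing up to logarithms.

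The closest theory is that of Stewart and Anitescu [4]. For vector fields discontinuous in the *state*, they showed that differentiated simulations have errors independent of the step size, and that sufficiently resolved smoothing restores convergence. Jumps at prescribed *times* cause no such error on a fixed mesh. The effect studied here comes from adaptivity.

That step control contaminates derivatives has long been recognized [5, 6]. In particular, the correction $Y-Fv$ used below goes back to Eberhard and Bischof [5]. Sapienza et al. [7] discuss failures for smooth systems. Kidger [8] reports anecdotal pathologies and explains that several libraries freeze the mesh when differentiating. The behavior of step control at a jump is studied in [9]. The asymptotic step-size law, and the nonvanishing assumption behind it, are standard [10]. To our knowledge, the limiting gradient, the count of minima and the critical smoothing scale are new.

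## 3 Main Results

Section 4 defines the system and the solver. **Assumptions 4.1 and 4.2 are in force throughout.** The parameter $p$ lies in a compact box $P\subset\mathbb R^d$, and the input jumps at $s=(s_1,\dots,s_J)$. We write $L$ for the exact loss and $L_\varepsilon$ for the loss computed at tolerance $\varepsilon$. With the smoothed input these become $L_\tau$ and $L_{\varepsilon,\tau}$.

A parameter is *regular* if every test made by the solver has a locally constant outcome. Almost every parameter is regular, and the computed loss is analytic near such a point (Appendix A).

### 3.1 Failure of the Computed Gradient under Discontinuous Forcing

Let $v_j(p)$ be the mesh velocity at the $j$-th jump, given by the linear equation (4).

**Theorem 3.1.** For small $\varepsilon$, $|L_\varepsilon-L|\le C\varepsilon$ on $P$. At every regular $p$ and every observation time $t_i$,
$$\partial_p y_\varepsilon(t_i)=\partial_p y(t_i)+\sum_{j=1}^J\partial_{s_j}y(t_i)\,v_j+O(\varepsilon^{1/k}),$$
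uniformly in $p$. Consequently
$$\nabla L_\varepsilon=\Gamma+O(\varepsilon^{1/k}),\qquad \Gamma:=\nabla L+w,\qquad w:=\sum_j(\partial_{s_j}L)\,v_j. \tag{1}$$

Suppose the vector field is linear in $p$, as in mass-action kinetics and the Lotka–Volterra benchmark of [2]. Then $v_j\cdot p=-s_j$ (Section 4.3). In every such model satisfying our assumptions, the limiting sensitivity is wrong at all times between the first two jumps.

### 3.2 Exponential Error on a Linear Least-Squares Problem

The errors of successive jumps can compound. Identify $\mathbb R^2$ with $\mathbb C$ and consider
$$\dot z=\lambda\,(z-pS(t)),\qquad z(0)=0,\qquad \lambda=-\log 10+i\Omega, \tag{2}$$
with $P\subset(0,\infty)$ and an unweighted error norm. The input starts at $1$ and switches between $1$ and $0$ at $t=1,\dots,J$. The data are exact values for a parameter $p_{\rm o}$, taken at times in $(J,J+1)$. The system is stable, $|\partial_pz|<3$ at all times, and $L$ is a positive multiple of $(p-p_{\rm o})^2$.

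**Theorem 3.2.** For every sufficiently large $\Omega\in\frac\pi2+2\pi\mathbb N$ and every odd $J$, there is $\kappa_J\ge(\Omega/(20k))^J$ such that
$$\Gamma(p)=-\kappa_J\,L'(p)\qquad\text{for all }p\in P.$$

### 3.3 Stalled Descent and Dense Local Minima

Since $L_\varepsilon$ is discontinuous, we define a *trap* to be a strict local minimum of its lower semicontinuous envelope $\underline L_\varepsilon$.

**Theorem 3.3.** Let $p_0$ be an interior point of $P$, let $s^0$ be the jump times, and evaluate the conditions below at $(p_0,s^0)$. The following hold for small $\varepsilon$.

(a) Suppose $\Gamma\cdot\nabla L<0$. There is $r>0$ with the following property. Consider regular iterates $q_{m+1}=q_m-\gamma_m\nabla L_\varepsilon(q_m)$, $\gamma_m\ge0$, that start within $r$ of $p_0$, take steps of length at most $r$, and never increase $L_\varepsilon$. They stay within $C\varepsilon$ of their starting point.

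(b) Suppose $d=1$ and $\Gamma w>0$. Then every $p$ in a fixed neighborhood of $p_0$ is within $C\varepsilon$ of a trap.

(c) Suppose $2\le d\le J$ and that rejected steps are reduced by a fixed factor. Suppose also that:

- any $d$ of the $v_j$ are linearly independent;
- $\Gamma$ and $w$ lie strictly on the same side of each hyperplane spanned by $d-1$ of the $v_j$;
- each function $X_j(p,s)$ in (5) has nonzero gradient.

Then, in a fixed product neighborhood of $(p_0,s^0)$, the set of $(p,s)$ with no trap within $C\varepsilon$ of $p$ has measure $o(1)$. In particular, for $s$ outside a set of measure $o(1)$, there are at least $c\varepsilon^{-d}$ traps.

For system (2), parts (a) and (b) apply at every interior $p_0\ne p_{\rm o}$. At a critical point of $L$ we have $\Gamma=w$, so the side condition in (c) only requires $w$ to avoid finitely many hyperplanes.

### 3.4 The Critical Smoothing Scale

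**Theorem 3.4.** Let $F(y,p,S)=f(y,p)+S\,g(y,p)$.

(a) There is $\tau_0>0$ such that, for every $\delta>0$ and all small $\varepsilon$,
$$|\nabla L_{\varepsilon,\tau}(p)-\nabla L_\tau(p)|\le C_\delta\,\varepsilon^{1-1/k-\delta}$$
for all regular $p\in P$ and all $\tau\in[\varepsilon^{2/k}\log^2(1/\varepsilon),\tau_0]$.

(b) Suppose the state is scalar, $J=1$, and $w\neq0$ at some interior point of $P$. Then for small $\varepsilon$ and all $0<\tau\le\varepsilon^{2/k}/\log^2(1/\varepsilon)$,
$$\sup_{p\text{ regular}}|\nabla L_{\varepsilon,\tau}(p)|\ge c\,\varepsilon^{1/k}/\sqrt\tau\ge c\log(1/\varepsilon).$$

Thus $2/k$ is the critical exponent for uniform convergence of the gradient. It equals $2/5$ for Dormand–Prince.

Since $\|S_\tau-S\|_{L^1}=O(\sqrt\tau)$, Grönwall's inequality gives $\nabla L_\tau=\nabla L+O(\sqrt\tau)$. If $L$ is strongly convex, projected gradient descent with a small fixed step is a contraction. In the range of (a), its computed version with regular iterates therefore reaches an $O(\sqrt\tau+\varepsilon^{1-1/k-\delta})$ neighborhood of the minimizer from any start. This applies to system (2), where monotone descent without smoothing stalls.

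## 4 Methodology

### 4.1 Description of the system and the loss

Let $F$ be real-analytic and consider
$$\dot y=F(y,p,S(t)),\qquad y(0)=y_0\in\mathbb R^{d_y}.$$
Solutions are assumed to exist on $[0,T]$ for $p\in P$. The input equals $S^j$ on $[s_j,s_{j+1})$, where $0=s_0<s_1<\dots<s_{J+1}=T$. Write $F_j=F(\cdot,\cdot,S^j)$. For arbitrary data at times $t_i\in(0,T)$ other than the jump times,
$$L(p)=\frac1{N_{\rm o}}\sum_{i=1}^{N_{\rm o}}|y(t_i;p)-y_{{\rm o},i}|^2.$$

The smoothed input is $S_\tau=K_\tau*S$, with $K_\tau(t)=(4\pi\tau)^{-1/2}e^{-t^2/(4\tau)}$. We extend $S$ by its end values, so no jumps are added at $0$ or $T$.

### 4.2 Description of the adaptive solver

Take an explicit pair of orders $k\ge2$ and $k-1$, with nodes $0=c_1\le\dots\le c_\nu=1$ and $c_i=\sum_la_{il}$. Let $b_i$ be the weights of order $k$, and let $e_i$ be the differences of the two sets of weights. A *trial* of length $h$ from $(t,y)$ computes
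$$K_i=F\Big(y+h\sum_la_{il}K_l,\;p,\;S(t+c_ih)\Big),\qquad \mathrm{err}=\Big|hW(y)\sum_ie_iK_i\Big|.$$
Here $W$ is an analytic invertible matrix of error weights.

The trial is accepted if $\mathrm{err}\le\varepsilon$, and the solver then moves to $(t+h,\,y+h\sum b_iK_i)$. The next trial has length
$$h^+=h\cdot\begin{cases}\min\{\beta,\ \rho(\varepsilon/\mathrm{err})^{1/k}\}&\text{after acceptance},\\[2pt] \max\{\alpha,\min\{\alpha',\ \rho(\varepsilon/\mathrm{err})^{1/k}\}\}&\text{after rejection},\end{cases} \tag{3}$$
where $0<\alpha\le\alpha'\le\rho<1<\beta$. The choice $\alpha'=\rho$ is the elementary controller [11, II.4]. The choice $\alpha=\alpha'$ is a fixed rejection factor, such as halving.

The first trial has length $\varepsilon$. The outputs $y_\varepsilon(t_i)$ come from a polynomial continuous extension of order at least $k-1$ that interpolates the mesh values. The run stops after the last observation. Arithmetic is exact.

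For a constant input, $hW\sum e_iK_i=h^k\psi(y,p,S)+O(h^{k+1})$. Put
$$\psi_j=\psi(\cdot,\cdot,S^j),\qquad E(\theta)=\sum_{c_i\ge\theta}e_i,\qquad \mu_n=\sum_ie_ic_i^n.$$

**Assumption 4.1 (The pair).** (i) $E(\theta)\ne0$ on $(0,1]$. (ii) $\mu_{k-1}\mu_k>0$. (iii) $\psi\not\equiv0$ for $\dot y=y$. (iv) $E$ changes sign at a node $c_*\in(0,1)$ whose total weight $b_*$ is nonzero.

Theorems 3.1 and 3.3 use only (i). Two standard pairs satisfy all four conditions:

| Pair | $k$ | Successive values of $E$ | $\mu_{k-1},\ \mu_k$ | Coefficient in (iii) | $c_*,\ b_*$ |
|---|---|---|---|---|---|
| Bogacki–Shampine | 3 | $\frac5{72},-\frac1{72},-\frac18$ | $-\frac1{24},-\frac{13}{192}$ | $-\frac1{48}$ | $\frac12,\frac13$ |
| Dormand–Prince | 5 | $\approx-.0012,\ .0030,\ -.034,\ .017$ | $\approx.00026,\ .00079$ | $-\frac{97}{120000}$ | $\frac3{10},\frac{500}{1113}$ |

**Assumption 4.2 (Nonvanishing error terms).** For $p\in P$, $\psi_j(y(t;p),p)\neq0$ on $[s_j,s_{j+1}]$, and $\Delta_j:=(F_j-F_{j-1})(y(s_j;p),p)\ne0$.

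### 4.3 Construction of the mesh velocities

Let $\Lambda_j=-\frac1k\log|\psi_j|$. Along the exact solution, let $(Y,v)$ be the continuous solution, starting at $(0,0)$, of
$$\eta=\partial_y\Lambda_j\,Y+\partial_p\Lambda_j,\qquad \dot v=\eta,\qquad \dot Y=\partial_yF_j\,Y+\partial_pF_j+F_j\,\eta\quad\text{on }(s_j,s_{j+1}). \tag{4}$$
Set $v_j=v(s_j)$, and
$$X_j(p,s)=\log|W\Delta_j|+\Lambda_{j-1},\quad\text{evaluated at }(y(s_j;p),p). \tag{5}$$

If $F$ is linear in $p$, then $\psi_j$ is homogeneous of degree $k$ in $p$. In the direction $p$, equation (4) is then solved by $Y=0$, $\eta=-1$, $v=-t$.

## 5 Conclusion

An adaptive solver can turn a quadratic loss into one with reversed gradients and dense local minima, at arbitrarily small tolerances. For input-affine models, heat-kernel smoothing repairs the gradient, and the critical scale is $\varepsilon^{2/k}$ up to logarithms.

The gradient statements concern the actual derivative of the computed loss. This is what one obtains from sufficiently small finite differences, or by differentiating the controller. Freezing the mesh sets $\eta=0$ in Appendix B and gives the correct limit, although the traps remain. We have not tested how much of the behavior reported in [1, 2] is due to this mechanism. We make no claim that smoothing removes nonconvexity of the exact loss.

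## A Preliminaries

**Notation.** Put $H=\varepsilon^{1/k}$. Constants $c,C>0$ do not depend on $\varepsilon$, $\tau$ or $p$, and are locally uniform in $s$. We write $a\asymp b$ if $ca\le b\le Ca$.

**Regular parameters.** Suppose the first $n$ tests are locally constant. The next test is then the sign of an analytic function, which is locally constant off a null set. By induction, almost every parameter is regular.

**Histories.** For the unsmoothed input, the *history* $\omega$ of a run lists the acceptance decisions and the input value seen by each stage, until $s_J$ is crossed. Its *cell* is the set of parameters that produce it.

Freezing $\omega$ makes the mesh, the stage times $t+c_ih$ and the loss $L_\omega$ functions of $p$ near the closure of the cell. These functions are continuous and built from finitely many smooth pieces, because $\mathrm{err}\ge c\varepsilon$ whenever the factor in (3) is not clipped. They are therefore locally Lipschitz and have one-sided directional derivatives. Their first-order expansions are uniform in the direction.

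A prime denotes such a derivative in a unit direction $\xi$. For a trial we write
$$Y=y',\qquad v=t',\qquad \eta=h'/h.$$

## B The Limiting Gradient

The proof has two steps. Lemma B.1 bounds the step sizes. Lemma B.2 shows that the differentiated solver is an Euler scheme for (4).

A trial *straddles* $s_j$ if $t<s_j\le t+h$. Otherwise it is *plain*. For a plain trial,
$$\mathrm{err}=h^k|\Psi_j(y,p,h)|,\qquad \Psi_j(y,p,0)=\psi_j(y,p).$$
For a straddling trial, with $\theta=(s_j-t)/h$,
$$\mathrm{err}=h|\Xi(y,p,h)|,\qquad \Xi(y,p,0)=E(\theta)\,W(F_j-F_{j-1}).$$
Here $\Psi_j$ is smooth, and $\Xi$ is one of finitely many smooth functions. For small $h$, both are bounded away from zero near the exact solution.

**Lemma B.1.** For small $\varepsilon$:

(a) All trials have $c\varepsilon\le h\le CH$. Plain trials have $\mathrm{err}\le\rho\varepsilon$. Accepted straddling trials have $h\le C\varepsilon$.

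(b) Mesh values and outputs have error $O(\varepsilon)$.

(c) At distance more than $CH$ from $\{s_0,\dots,s_J\}$, trials are plain and the factor in (3) is $1+O(H)$, hence unclipped.

*Proof.* We show by induction that $y$ has error $O(\varepsilon)$ and that, for $t\in[s_j,s_{j+1})$,
$$h\le\rho H|\psi_j(y,p)|^{-1/k}(1+CH).$$

A plain trial obeying this bound has $\mathrm{err}\le(\rho^k+O(H))\varepsilon$ and is accepted. Its successor has length
$$h^+=\min\{\beta h,\ \rho H|\Psi_j(y,p,h)|^{-1/k}\}, \tag{6}$$
which obeys the bound again.

A straddling trial has $\mathrm{err}\asymp h$. If it is rejected, $h$ decreases. If it is accepted, then $h,h^+\le C\varepsilon$. In either case the bound persists. Any trial with $h\le c\varepsilon$ is followed by a longer one, and all factors are at least $\alpha$. This gives the lower bound on $h$.

Plain steps have local error $O(h^{k+1})=O(h\varepsilon)$. The $J$ accepted straddling steps have local error $O(\varepsilon)$. Grönwall's inequality closes the induction, and interpolation adds $O(h^k)$.

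After time $0$ or a jump, the steps grow by the factor $\beta$ until the second term in (6) takes over. These steps have total length $O(H)$. The second term changes by a factor $1+O(H)$ per step, which proves (c). ∎

By continuity, these bounds also hold for a frozen history on the closure of its cell.

**Lemma B.2.** On the closure of every cell, $\eta$ is bounded, and the discrete $(Y,v)$ differs by $O(H)$ from the solution of (4) in the direction $\xi$. Moreover,
$$y_\varepsilon(t_i)'=(Y-Fv)(t_i)+O(H).$$

*Proof.* An accepted step has the form $y^+=y+h\Theta(y,p,h)$ with $\Theta$ smooth. For a plain step, $\Theta(y,p,0)=F_j$. Hence
$$v^+=v+h\eta,\qquad Y^+=Y+h\big(\Theta\eta+\partial_y\Theta\,Y+\partial_p\Theta\,\xi+\partial_h\Theta\,h\eta\big). \tag{7}$$
A rejection leaves $Y$ and $v$ unchanged.

By (3), either $\eta^+=\eta$ or $\eta^+=\eta-\frac1k(\log\mathrm{err})'$. In the second case,
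$$\eta^+=\begin{cases}\partial_y\Lambda_jY+\partial_p\Lambda_j\xi+O\big(h(1+|Y|+|\eta|)\big)&\text{(plain)},\\[2pt] \big(1-\tfrac1k+O(h)\big)\eta+O(1+|Y|)&\text{(straddling)}.\end{cases} \tag{8}$$
In all cases $|\eta^+|\le\max\{|\eta|,\,C(1+|Y|)\}$. Thus $|\eta|$ is controlled by the largest earlier $|Y|$, however many rejections occur. By (7) and Grönwall's inequality, $Y$, $v$ and $\eta$ are bounded.

The steps within $CH$ of $\{s_0,\dots,s_J\}$ therefore change $(Y,v)$ by $O(H)$ in total. On all other steps, the first line of (8) applies, and (7) is an Euler step for (4) with defect $O(hH)$. This proves the first claim.

With $\theta=(t_i-t)/h$, the output equals $y+(t_i-t)F_j(y,p)+h^2Q(y,p,h,\theta)$ for a smooth $Q$. Since $\theta'=O(1/h)$, its derivative is $Y-F_jv+O(H)$. ∎

**Proof of Theorem 3.1.** The bound on the loss follows from Lemma B.1(b). By (4), $Z=Y-Fv$ solves the exact variational equation
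$$\dot Z=\partial_yF_j\,Z+\partial_pF_j$$
between jumps, and it jumps by $-\Delta_jv_j$ at $s_j$. The derivative $\partial_{s_j}y$ solves the homogeneous equation from the value $-\Delta_j$ at $s_j$. Hence $Z=\partial_py+\sum_j\partial_{s_j}y\,v_j$. Lemma B.2 and the chain rule finish the proof. ∎

**Proof of Theorem 3.2.** Let $\zeta=z-pS$. By Assumption 4.1(iii), $\psi$ is a nonzero constant times $\zeta$. Equation (4) becomes
$$\eta=-\tfrac1k\operatorname{Re}m,\qquad \dot m=\lambda\eta,\qquad \dot v=\eta,\qquad\text{where } m=(Y-S)/\zeta.$$
Since $\zeta$ is proportional to $p$, the functions $Y$ and $Z=Y-\lambda\zeta v$ do not depend on $p$. So take $p=1$.

We have $e^\lambda=i/10$, and
$$\zeta(j^+)=(-1)^{j+1}\sum_{l=0}^j(-i/10)^l\ne0.$$
This verifies Assumption 4.2. It also shows that, at time $j+1$,
$$q_j:=\zeta^-/\zeta^+=-\tfrac i{10}(1+\delta_j),\qquad |\delta_j|\le\tfrac18.$$

Put $\mu=\log10$, $\gamma=(e^{\mu/k}-1)/\mu\ge1/k$, $m_j=m(j^+)$ and $a_j=\operatorname{Re}m_j$. On $(j,j+1)$ we have $\operatorname{Re}m=a_je^{\mu(t-j)/k}$, so $\eta$ has integral $-\gamma a_j$. The quantity $(m-1)\zeta=Y-z$ is continuous. Therefore
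$$m_0=1,\qquad m_{j+1}=1+q_j(m_j-1-\lambda\gamma a_j),\qquad v_J=-\gamma\sum_{j<J}a_j.$$

Let $A=\gamma\Omega/10$. If $|a_j|\ge1$ and $|m_j|\le2|a_j|$, then
$$m_{j+1}=-Aa_j(1+\delta_j)+O(|a_j|),$$
with a constant independent of $\Omega$ and $j$. For large $\Omega$ this equals $-Aa_j(1+\delta_j')$ with $|\delta_j'|\le\frac14$. Both hypotheses then persist, and $a_{j+1}/a_j\le-3A/4$. The $a_j$ alternate in sign and grow, so $|v_J|\le\gamma|a_{J-1}|$.

For odd $J$, the input vanishes on $(J,J+1)$ and $m-\lambda v$ is constant there. Hence $Z=(m_J-\lambda v_J)\,\partial_pz$. The residual is $(p-p_{\rm o})\partial_pz$, so $\Gamma=(a_J+\mu v_J)L'$. Finally,
$$a_J+\mu v_J\le-(3A/4-\mu\gamma)\,a_{J-1}\le-(A/2)^J.\qquad∎$$

## C Traps

We first prove part (a) of Theorem 3.3. Parts (b) and (c) then take three steps: choosing a candidate trap, excluding degenerate cells, and analyzing a cone.

**Proof of (a).** Choose $r$ so that $-\Gamma(q)\cdot\nabla L(\tilde q)\ge c$ for $q,\tilde q$ within $3r$ of $p_0$. By (1), as long as the iterates are within $r$ of their start, each step raises $L$ by at least a constant times its length. But $L_\varepsilon$ does not increase, so $L$ rises by at most $C\varepsilon$ in total. By induction, the total path length is $O(\varepsilon)$. ∎

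**Step C.1 (A candidate trap).** Fix a small $\delta>0$. Near $(p_0,s^0)$ and for small $\varepsilon$, Lemma B.2 gives the following up to errors of at most $\delta$:
$$L_\omega'\approx\Gamma\cdot\xi,\qquad (L_\omega-L)'\approx w\cdot\xi,\qquad T'\approx v_j\cdot\xi. \tag{9}$$
Here $T$ is any stage time equal to $s_j$, and $\Gamma,w,v_j$ are taken at $(p_0,s^0)$.

The function $u=\underline L_\varepsilon-L$ is lower semicontinuous, and $|u|\le C_0\varepsilon$. Given $p$, let $x$ minimize $u+\delta|\cdot-p|$ on the closed ball $B$ of radius $3C_0\varepsilon/\delta$ about $p$. Then $x$ is interior to $B$, and
$$u(q)\ge u(x)-\delta|q-x|\qquad(q\in B). \tag{10}$$
To show that $x$ is a trap, it suffices to prove
$$L_\varepsilon(q)\ge\underline L_\varepsilon(x)+c|q-x|\qquad\text{for $q$ near }x. \tag{11}$$

There are finitely many histories, so every $q$ near $x$ lies in a cell whose closure contains $x$. For such a cell, $L_\omega(x)\ge\underline L_\varepsilon(x)$. If the inequality is strict, (11) holds on the cell by continuity. It remains to treat cells with equality.

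Let $d=1$. For $q$ in such a cell, (9) and (10) force $q-x$ to have the sign of $w$. This is also the sign of $\Gamma$, so (11) holds. **This proves (b).**

**Step C.2 (Excluding degenerate cells).** Now let $\alpha=\alpha'$. Call $(p,s)$ *clean* if, for every history and every interior point $x$ of $B$ in the closure of its cell:

1. no trial has $\mathrm{err}=\varepsilon$ at $x$;
2. for each $j$, all stage times equal to $s_j$ at $x$ coincide as functions near $x$.

**Lemma C.1.** The pairs near $(p_0,s^0)$ that are not clean have measure $O(H\log^2(1/\varepsilon))$.

*Proof.* Consider the trials from the first rejection at $s_j$ until the crossing, and let $D=s_j-t\le CH$. After a rejection, $h\ge\alpha D$. By (6), a bound $h\ge cD$ persists after acceptances. So each plain step reduces $D$ by a fixed fraction. Since $h\ge c\varepsilon$, there are $O(\log(1/\varepsilon))$ acceptances, and hence $O(\log(1/\varepsilon))$ rejections.

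By (6), these trials have lengths
$$h=\rho H\,|\psi_{j-1}(y(s_j;p),p)|^{-1/k}\,\alpha^m\beta^n\,(1+O(H)),\qquad 0\le m,n\le C\log(1/\varepsilon). \tag{12}$$

*Condition 1.* Only a straddling trial can have $\mathrm{err}=\varepsilon$. By (12), this forces $X_j(p,s)$ to lie within $O(H)$ of one of $O(\log^2(1/\varepsilon))$ numbers depending only on $\varepsilon$. Since $\nabla X_j\ne0$, such pairs have the claimed measure.

*Condition 2.* Choose $c_0$ so that plain trials with $h\le c_0H$ are strictly clipped by $\beta$. At $x$, find the last plain step before $s_j$ that is longer than $c_0H$. Call the trials after the crossing of $s_{j-1}$, up to and including this step, *early*.

Let $(t_\circ,h_\circ)$ be the start and length of the next trial. From then until the crossing, every factor is $\alpha$ or $\beta$. Near $x$, these stage times have the form $t_\circ+\gamma h_\circ$ with $\gamma$ constant. Two that agree at $x$ therefore coincide near $x$. After the crossing, the only stage time that can equal $s_j$ is the endpoint of the crossing step. It remains to exclude early stage times equal to $s_j$.

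Early trials have $D\ge c_0H$, so only boundedly many follow the first rejection. An early trial is thus specified by one of $O(1/H)$ words of decisions.

The first early trial starts at $s_{j-1}+O(\varepsilon)$. By (12) and (3), its value of $\log h$ is within $O(H)$ of one of $O(\log^2(1/\varepsilon))$ numbers determined by $(\varepsilon,p,s_1,\dots,s_{j-1})$.

Compare two runs with the same word and the same number, allowing different parameters in $B$ and different $s_j$. Both states are within $O(\varepsilon)$ of the same solution of $\dot y=F_{j-1}(y,p)$. Let $d_t$ and $d_h$ be the absolute differences of $t$ and of $\log h$.

During the initial growth and the final bounded word, which have total length $O(H)$, (6) keeps $d_h=O(H)$. These parts add $O(H^2)$ to $d_t$. In between, (6) is unclipped and gives
$$d_h^+\le C(d_t+Hd_h+\varepsilon),\qquad d_t^+\le d_t+CHd_h.$$
Since $\varepsilon\le H^2$, Grönwall's inequality shows that corresponding stage times differ by $O(H^2)$.

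All early stage times therefore lie in a set of measure $O(H^{-1}\log^2(1/\varepsilon)\,H^2)$ that does not depend on $s_j$. Fubini's theorem completes the proof. ∎

**Step C.3 (The cone at a clean point).** Let $(p,s)$ be clean, and take a cell with $L_\omega(x)=\underline L_\varepsilon(x)$. Near $x$, the cell is defined by one inequality, $T_j\ge s_j$ or $T_j<s_j$, for each $j$ in some set $I$. With the corresponding signs $\sigma_j=\pm1$, put
$$\mathcal K=\{\xi:\ \sigma_jv_j\cdot\xi\ge0\text{ for }j\in I\}.$$
There are finitely many possible cones, so $\delta$ can be chosen small for all of them in advance.

If $\mathcal K=\{0\}$, then by (9) the cell contains no point near $x$ other than $x$.

Otherwise $\mathcal K$ has interior. Indeed, if it did not, Gordan's theorem would give a nontrivial nonnegative relation among the $\sigma_jv_j$. This relation involves at least $d+1$ vectors, all orthogonal to $\mathcal K$, which forces $\mathcal K=\{0\}$.

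We have $w\cdot\xi\ge0$ on $\mathcal K$. If not, some interior direction has $w\cdot\xi<0$. By (9), a short ray from $x$ in that direction lies in the cell and violates (10).

It follows that $w$ is in the span of $\{v_j:j\in I\}$. The side condition then gives $|I|\ge d$. So $\mathcal K$ is pointed, and each of its extreme rays is normal to a hyperplane spanned by $d-1$ of the $v_j$. On such a ray $w\cdot\xi>0$, and the side condition gives $\Gamma\cdot\xi>0$.

Hence $\Gamma\cdot\xi\ge c|\xi|$ on $\mathcal K$. By compactness, the same holds with a smaller constant on
$$\{\xi:\ \sigma_jv_j\cdot\xi\ge-2\delta|\xi|\text{ for }j\in I\}.$$
This set contains $q-x$ for all $q$ in the cell near $x$, so (9) gives (11).

Every clean pair thus has a trap within $C\varepsilon$ of $p$. For $s$ outside a set of measure $o(1)$, these balls cover half of the parameter neighborhood. A volume comparison gives the count. **This proves (c).** ∎

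## D The Smoothing Threshold

Inside a smoothed jump, the leading error term can vanish even under Assumption 4.2. The controller then behaves irregularly. The proof of Theorem 3.4(a) has four steps: locating these zeros, bounding the steps, bounding the mesh velocity, and summing the errors. Step D.5 proves part (b).

**Step D.1 (The error function).** Let $\sigma=\sqrt{2\tau}$, with $\tau_0$ small. Write $x=(t-s_j)/\sigma$ for the nearest jump, and $\langle x\rangle=1+|x|$. For $n\ge1$,
$$|S_\tau^{(n)}(t)|\le C\sigma^{-n}\langle x\rangle^{n-1}e^{-x^2/2}. \tag{13}$$
The *layers* are the intervals $|x|\le x_1:=a\sqrt{\log(1/\sigma)}$. Fix $a$ so large that, outside them, $S_\tau-S$ and the right side of (13) for $n\le k+2$ are $O(\sigma)$. Define
$$M(t)=1+\sigma^{1-k}\langle x\rangle^{k-2}e^{-x^2/2},\qquad \ell(t)=\begin{cases}\sigma/\langle x\rangle&\text{in the layers},\\ \sigma/\langle x_1\rangle+\operatorname{dist}(t,\text{layers})&\text{elsewhere}.\end{cases}$$
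Both change by bounded factors over a distance $\ell/2$. Since $\sigma\ge H\log(1/\varepsilon)$,
$$M\ell^k\le C,\qquad H/\ell\to0\text{ uniformly},\qquad \int_0^T\frac{dt}{\ell}\le C\log(1/\varepsilon). \tag{14}$$

Write the weighted error estimate as $h^k\Psi(t,y,p,h)$ and the true local error as $h^{k+1}R(t,y,p,h)$. By Taylor's formula in $h$, $\Psi$ is an average of sums of bounded smooth coefficients times products of derivatives of $S_\tau$. These products have total order at most $k-1$. The same holds for $R$ with total order at most $k$. For small $h\le\ell/2$, (13) therefore gives
$$|\partial_{t,h}^m\partial_{y,p}^n\Psi|\le CM\ell^{-m}\ \ (m+n\le2),\qquad |\partial_{t,h}^m\partial_{y,p}^nR|\le CM\ell^{-1-m}\ \ (m+n\le1). \tag{15}$$

Let $y_\tau$ be the exact smoothed solution. Put $\Psi^\circ(t)=\Psi(t,y_\tau(t),p,0)$, and let $G=Wg$ along $y_\tau$. At $h=0$, differentiating the state argument of a stage spends one derivative on its prefactor $h$. So the top total order occurs only when all derivatives fall on $S_\tau(t+c_ih)$. In the layers this yields
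$$\Psi^\circ=\tfrac{\mu_{k-1}}{(k-1)!}S_\tau^{(k-1)}G+\psi(y_\tau,p,S_\tau)+O(\sigma M),\qquad \dot\Psi^\circ=\tfrac{\mu_{k-1}}{(k-1)!}S_\tau^{(k)}G+O(\sigma M/\ell), \tag{16}$$
$$\partial_h\Psi|_{h=0}=\bar c\,\dot\Psi^\circ+O(\sigma M/\ell),\qquad \bar c=\frac{\mu_k}{k\mu_{k-1}}>0. \tag{17}$$

**Lemma D.1.** There is a set $\mathcal Z$ of at most $kJ$ points in the layers, separated by at least $c\ell$, such that
$$|\Psi^\circ(t)|\ge cM\min\{1,\operatorname{dist}(t,\mathcal Z)/\ell\}.$$

*Proof.* Fix a large $x_0$. In the $j$-th layer, let $\pi(t)$ be the component of $\Psi^\circ$ along $G(s_j)$. This vector is bounded away from zero by Assumption 4.2.

On $|x|\le x_0$, (16) shows that $\sigma^{k-1}\pi$ is $C^1$-close in $x$ to a nonzero multiple of $\mathrm{He}_{k-2}(x)e^{-x^2/2}$. The Hermite polynomial has $k-2$ simple zeros. Put the corresponding zeros of $\pi$ in $\mathcal Z$. The bound follows on this interval.

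Fix a small $m_0>0$. Where $|x|\ge x_0$ and $M\le1+m_0$, including outside the layers, $\Psi^\circ$ is close to $\psi_{j-1}$ or $\psi_j$. There $|\Psi^\circ|\ge c$.

One interval remains on each side of the jump. On it, $S_\tau^{(k)}$ has constant sign and size $\asymp M/\ell$. By (16), $\pi$ is monotone with $|\dot\pi|\ge cM/\ell$. Put the point of this interval that minimizes $|\pi|$ in $\mathcal Z$, and integrate from it. ∎

**Step D.2 (Step sizes).** Define
$$h_*=\Big(\frac{\varepsilon\ell}{M}\Big)^{1/(k+1)},\qquad r=h_*+\frac{\ell\,|\Psi^\circ|}{M},\qquad \bar h=\Big(\frac{\varepsilon\ell}{Mr}\Big)^{1/k}.$$
By (14) and Lemma D.1,
$$\bar h\le h_*\le r\le C\ell,\qquad c\varepsilon^{1/(k+1)}\le \frac{h_*}{\ell}\to0,\qquad \frac{\ell}{\bar h}\le \frac CH,\qquad \int_0^T\frac{dt}{r}\le C\log(1/\varepsilon). \tag{18}$$

Fix a large $K$. Constants that depend on $K$ carry a subscript. For each $z\in\mathcal Z$ with $r(z)\le K^2h_*(z)$, call $\{|t-z|\le Kh_*(z)\}$ a *zone*. Lemma D.1 and the bound $|\dot\Psi^\circ|\le CM/\ell$ give $r\ge cKh_*$ outside the zones.

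Call a trial *steady* if it starts outside the zones, is accepted, has an unclipped factor, and has $h=\rho\bar h(1+O(1/K))$.

**Lemma D.2.** All trials have $h\le C_K\bar h$. After the initial growth by factors $\beta$, all but $C_K$ trials are steady. Mesh values have error $O_K(\varepsilon\log(1/\varepsilon))$.

*Proof.* Assume inductively that the state error is at most $\sqrt\varepsilon$, which is $o(h_*/\ell)$.

*Outside the zones.* Let $h\le Ch_*$. By (15), both $\Psi$ and the values of $\Psi^\circ$ on $[t,t+h]$ equal $\Psi^\circ(t)$ up to relative error $O(1/K)$. If the trial is accepted, then
$$h^+=\min\{\beta h,\ \rho\bar h(1+O(1/K))\}.$$
For large $K$, the next trial is also accepted, provided it starts outside the zones. So the steps grow by $\beta$ until they become steady, and they remain steady until a zone is reached.

*Inside a zone.* The entering trial has length between $c_Kh_*$ and $Ch_*$. An accepted step that stays in the zone has length at most $2Kh_*$. Hence trials starting in the zone, or at the first mesh point beyond it, have $h\le2\beta^2Kh_*$.

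For these trials $|\Psi|\le C_KMh_*/\ell$. Those shorter than $c_Kh_*$ are therefore accepted and lengthened. So their lengths stay comparable to $h_*$, and their number is bounded in terms of $K$. Also $\bar h\ge c_Kh_*$ there.

*Leaving a zone.* At the first mesh point beyond the zone, (15) and (17) give
$$\Psi=\Psi^\circ(t+\bar ch)+O\big((\sigma+o(1))Mh/\ell\big)+o(Mh_*/\ell).$$
Since $\bar c>0$, Lemma D.1 gives $|\Psi|\ge cMh/\ell$. Acceptance then requires $h\le Ch_*$, with $C$ independent of $K$. The first case applies again, and the steps become steady after $O_K(1)$ further trials.

*The state error.* By (15) and (18),
$$h^{k+1}M/\ell\le C_K\varepsilon\,h/r,\qquad \sum_{\rm accepted}h/r\le C\log(1/\varepsilon)+C_K. \tag{19}$$
Grönwall's inequality gives the claimed error and closes the induction. ∎

**Step D.3 (The mesh velocity).** Let $p$ be regular, and put $Z=Y-F(y,p,S_\tau(t))\,v$.

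**Lemma D.3.** As long as $Z$ stays within $1$ of $\partial_py_\tau\,\xi$,
$$|v|/h+|\eta|\le B:=C_K\,\varepsilon^{-1/k-C/K}\log(1/\varepsilon).$$

*Proof.* During the initial growth, $v=\eta=0$. For an unclipped trial, $\eta^+=-\frac1k(\log|\Psi|)'$, and (15) gives
$$\Psi'=(\partial_t\Psi+\partial_y\Psi\,F)\,v+O(Mh|\eta|/\ell)+O(M). \tag{20}$$

Consider a steady trial. Put $\lambda=h/r\le C/K$ and $\Lambda(t)=-\frac1k\log|\Psi^\circ(t)|$. On this step $|\Psi^\circ|\asymp Mr/\ell$, so $|\dot\Lambda|\le C/r$ and $|\ddot\Lambda|\le C/r^2$. By (15) and (20),
$$\eta^+=\dot\Lambda\,v+O\Big(\frac{|v|}{Kr}+\lambda|\eta|+\frac\ell r\Big).$$

Set $U=ve^{-\Lambda(t)}/H$ and $\zeta=\eta-\dot\Lambda(t)v$. Then $|U|\asymp|v|/h$. Since $v^+=(1+h\dot\Lambda)v+h\zeta$, the first-order growth cancels in $U$, and
$$|U^+|\le(1+C_1\lambda^2)|U|+C_1|\zeta|,\qquad |\zeta^+|\le\frac{C_1}K\big(\lambda|U|+|\zeta|\big)+C_1\frac\ell r.$$
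For large $K$, the quantity $Q=|U|+2C_1|\zeta|\asymp|v|/h+|\eta|$ therefore satisfies
$$Q^+\le(1+C\lambda/K)\,Q+C\lambda/H.$$
Here we used $\ell/r=\lambda\ell/h$ and (18).

Now consider one of the $O_K(1)$ other trials. If it is clipped, $\eta^+=\eta$. If not, $\mathrm{err}\ge c\varepsilon$, so $|\Psi|\ge c_KMr/\ell$. By (20), such a trial multiplies $|v|/h+|\eta|$ by at most $C_K$ and adds at most $C_K/H$.

Finally, $\sum\lambda\le C\log(1/\varepsilon)$ over the steady trials. Multiplying the estimates gives the lemma. ∎

**Step D.4 (Proof of Theorem 3.4(a)).** We may take $\delta<1/2$. Let $\phi$ be the exact flow over one step, so that $y^+=\phi+h^{k+1}R$. Differentiating, and using (15), (19) and Lemma D.3, we get
$$Z^+=\partial_y\phi\,Z+\partial_p\phi\,\xi+O_K(\varepsilon B\,h/r).$$
The exact sensitivity obeys this recursion without the last term. Its coefficients differ by $O(h)$ times the state error. By (19) and Grönwall's inequality,
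$$|Z-\partial_py_\tau\,\xi|\le C_K\,\varepsilon B\log(1/\varepsilon).$$
Choose $K$ so large that the right side is at most $C_\delta\varepsilon^{1-1/k-\delta}$. This tends to zero, so the hypothesis of Lemma D.3 persists throughout the run.

At the observation times, $M\asymp\ell\asymp1$ and $h\le CH$. The interpolation error is $h^k$ times a function of $(t,y,p,h,\theta)$ with bounded derivatives, and $\theta'=O(B)$. Its derivative is thus $O(\varepsilon B)$. The chain rule completes the proof. ∎

**Step D.5 (Proof of Theorem 3.4(b)).** Now $\sigma\le\sqrt2H/\log(1/\varepsilon)$. At distance at least $cH$ from $s_1$, the input differs from a constant by $O(\varepsilon^{10})$, together with $k+2$ derivatives. The estimates of Appendix B therefore apply until a trial comes closer. In particular, the mesh up to that trial depends continuously on $p$.

Near the given point, $v_1\ne0$ and $\partial_{s_1}L\ne0$. Choose $\xi$ with $v_1\cdot\xi>0$. By Lemma B.2, mesh points near $s_1$ advance at a speed bounded below as $p$ moves along $\xi$.

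Fix a small $c'>0$. We can thus find a parameter segment of length $O(H)$, and a trial, for which $(s_1-t)/h$ runs continuously from $c_*+c'$ to $c_*-c'$. All earlier trials, and all stages at other nodes, stay at distance at least $cH$ from $s_1$.

Let $x=(t+c_*h-s_1)/\sigma$, and let $\mathcal N$ be the standard normal distribution function. The signed error estimate of this trial is
$$hW\Delta_1\Big[(1-\mathcal N(x))\,E(c_*+c')+\mathcal N(x)\,E(c_*)+O(H)\Big].$$
The two values of $E$ have opposite signs. So the estimate vanishes at some parameter, with $x$ bounded. Choose a regular parameter so close to it that the trial is accepted and its factor is clipped by $\beta$.

This step leaves a state error $O(H)$, and $v^+$ and $\eta^+$ remain bounded. However, $|\dot S_\tau|\asymp1/\sigma$ at the stage $c_*$. Hence
$$Y^+=h\,\dot S_\tau(t+c_*h)\,\big(b_*\,g\;v_1\cdot\xi+O(H)\big)+O(1),\qquad |Y^+|\asymp H/\sigma.$$

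After the step, the input is again constant up to negligible errors. After boundedly many rejections, the step sizes follow (6). The estimates (7) and (8) are linear in $(1,Y,v,\eta)$, so the proof of Lemma B.2 now gives an error $O(H|Y^+|)$. At later observation times,
$$y_{\varepsilon,\tau}(t_i)'=-\partial_{s_1}y(t_i)\,Y^+/\Delta_1+O(1+H|Y^+|).$$
Earlier observations contribute $O(1)$. Therefore
$$L_{\varepsilon,\tau}'=-(\partial_{s_1}L)\,Y^+/\Delta_1+O(1+H|Y^+|).$$
Since $H/\sigma\to\infty$, this has modulus at least $cH/\sigma$. ∎
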